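\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\IN}{{\mathbb Z}}
\newcommand{\IND}{{\mathbb I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of the Speed and Cost Formulas\\
for Two Nodes Moving on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent walkers move at constant speed, either on a discrete circle
with an odd number of sites or on a continuous circle, and reverse direction
after geometric or exponential times, respectively. They share a message,
which is handed over when a counter-clockwise carrier meets a clockwise
walker. Cheliotis, Kontoyiannis, Loulakis and Toumpis found the long-term
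speed of the message and its rate of jumps, using regeneration and boundary
value problems. We give a short proof of their formulas in both models, for
every initial state. The speed is read off from the mean increment of one
quadratic function, which vanishes whenever the walkers meet. The rate of
jumps is proportional to the speed by a balance equation that holds for any
number of walkers.
\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that two nodes wander around a circle, each turning back at random
times, and that one of them holds a message which should advance clockwise.
Neither node makes any progress in the long run. The message does, if at
every encounter it leaves with a node that is heading the right way. How fast
does it advance, and how many transmissions does this take?

These questions come from the study of delay-tolerant networks, in which data
are partly carried by mobile nodes and partly transmitted between them. For
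planar networks the available answers are typically bounds or approximations;
see, e.g., \cite{jacquet,cavallari}. For two nodes on a circle, exact answers
were obtained by Cheliotis, Kontoyiannis, Loulakis and Toumpis \cite{CKLT},
following their conference papers \cite{CKLT:17,CKLT:18}. On a discrete
circle with an odd number $N\geq3$ of sites and reversal probability
$\epsilon\in(0,1)$, the speed $s$ and the number $c$ of jumps per unit time
are
$$s=\frac{1-\epsilon}{2(1+\epsilon(N-2))},\qquad c=\epsilon s.$$
On a continuous circle of length $N$, with node speed $v>0$ and reversal rate
$r>0$, they are $s=v^2/(2v+rN)$ and $c=(r/v)s$. The proofs in \cite{CKLT} cut
the trajectory into excursions between encounters. They compute the mean
length of an excursion, solve a boundary value problem for the probability
that one node laps the other, and combine the two through Kac's formula. The
discrete case also involves the trace of an auxiliary chain and, for the
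cost, an analysis of the eight transitions that produce a jump. We know of no
other derivation.

Here we prove the same theorems without decomposing the trajectory. In the
discrete model, let $K$ be half the lead of the carrier over the other node,
modulo $N$, and let $U$ be half the difference of their directions. With
$\alpha=1+\epsilon(N-2)$, the quantity
$$K(\alpha-\epsilon K-U)\qquad\mbox{has conditional mean increment}\qquad
\alpha U-(1-\epsilon)U^2$$
in \emph{every} state, including those in which the message is about to jump.
In equilibrium the increment has mean zero, $U$ has mean $s$, and $U^2$ has
mean $1/2$. This is the formula for $s$. A function of the same form settles
the continuous model. The relations $c=\epsilon s$ and $c=(r/v)s$ follow from
the stationarity of the direction of the message. They are observed in
\cite{CKLT} for two nodes, as a consequence of the explicit formulas; the
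argument here applies to any number $m\geq2$ of nodes. We do not compute the
speed for $m\geq3$.

The models are described in Section~\ref{s:models}, the results are stated in
Section~\ref{s:results}, and they are proved in Section~\ref{s:proofs}. No
result of \cite{CKLT} is used. In particular, the ergodicity we need, which
takes several pages there in continuous time, is given a brief proof in the
Appendix.

Finally, the ideas we borrow should be identified. Equating to zero the
stationary drift of a quadratic function is a classical device in queueing
theory, associated with Kingman's bound \cite{kingman}; see
\cite{eryilmaz} for a modern account, and \cite{miyazawa} for the related rate
conservation laws. A quadratic with the same second-order terms as our
continuous-time function, up to a factor of two, is used in
\cite[Lemma~4.5]{CKLT} to find the mean length of an excursion. That function
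is discontinuous at encounters, so the process has to be stopped there. The
new step is to measure the gap from the carrier and to choose the lower-order
terms so that the function vanishes at every encounter. The Appendix keeps the
idea of \cite{CKLT} of verifying Doeblin's condition by sending one node
clockwise and all the others counter-clockwise.

\section{Models and Problem Statement}
\label{s:models}

In both models there are $m\geq2$ independent walkers on a circle $S$. At
time $t$, walker $j$ has position $X_t(j)\in S$ and direction
$D_t(j)\in\{-1,+1\}$, where $+1$ means clockwise. The message is held by
walker $I_t$, the \emph{carrier}, and it obeys the following rule:
\begin{quote}
If the carrier has direction $-1$ and shares its position with walkers of
direction $+1$, the message jumps to one of these, chosen uniformly.
\end{quote}
The process $\Phi_t=(X_t,D_t,I_t)$ is Markov on the set $\Sigma$ of
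configurations in which no jump is due. We write $P_\phi,E_\phi$ when it
starts from a state $\phi$, and $P_\pi,E_\pi$ when it starts from a
distribution $\pi$. The direction of the message is denoted by
$$A_t:=D_t(I_t),$$
and $M_t$ is the number of its jumps during $(0,t]$. The problem is to find
the long-term behavior of $A_t$ and of $M_t/t$.

\subsection{The discrete model}

Here $S=\IN/N\IN$ with $N\geq3$ odd, $\epsilon\in(0,1)$, and
$t=0,1,2,\ldots$. A time step has three stages. First the walkers move,
$X_{t+1}(j)=X_t(j)+D_t(j)$. Then each one reverses its direction with
probability $\epsilon$, independently of everything else, which gives
$D_{t+1}$. Last, the rule is applied, which gives $I_{t+1}$. A configuration
outside $\Sigma$ enters $\Sigma$ in one step, so nothing is lost by starting
in $\Sigma$.

\subsection{The continuous model}

Here $S=\RL/N\IN$ with $N>0$ real, and $t\in[0,\infty)$. Walker $j$ has
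velocity $vD_t(j)$, with $v>0$, and it reverses at the points of its own
Poisson process of rate $r>0$. The rule is applied instantaneously, and paths
are right-continuous. (In \cite{CKLT} the configurations before and after an
instantaneous jump are identified; we keep the latter.)

The next proposition contains all that we need about equilibrium. It is proved
in the Appendix.

\begin{proposition}
\label{prop:ergodic}
In either model, for any $m\geq2$:
\begin{itemize}
\item[$(i)$] The process has a unique invariant probability measure $\pi$,
and $P_\phi(\Phi_t\in\cdot\,)\to\pi$ in total variation, exponentially fast
and uniformly in $\phi\in\Sigma$. Under $\pi$, the directions of the walkers
are independent and uniform on $\{-1,+1\}$.
\item[$(ii)$] Let $\xi_n=h(\Phi_{n+t}\,;\,0\leq t\leq1)$, where $h$ is
real-valued and measurable, and $E_\pi|\xi_0|<\infty$. Then
$\frac1n\sum_{k=0}^{n-1}\xi_k\to E_\pi(\xi_0)$, $P_\phi$-a.s., for every
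$\phi\in\Sigma$.
\end{itemize}
\end{proposition}

\section{Results: Speed and Cost}
\label{s:results}

For $m=2$, the six statements below are the results with the same numbers in
\cite{CKLT}.

\subsection{The discrete circle}

\begin{theorem}[{\bf Speed}]
\label{thm:speed}
In the discrete model with $m=2$, from every initial state,
$$\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}A_t
=s:=E_\pi(A_0)=\frac{1-\epsilon}{2(1+\epsilon(N-2))},\quad\mbox{a.s.}$$
\end{theorem}

\noindent
Since $\IND_{\{A_t=+1\}}=(1+A_t)/2$, Proposition~\ref{prop:ergodic}$(i)$
turns this into a statement about the law of $A_t$.

\begin{corollary}[{\bf Direction}]
In the discrete model with $m=2$, for every $\phi\in\Sigma$,
$$\lim_{t\to\infty}P_\phi(A_t=+1)=P_\pi(A_0=+1)
=\frac{3+\epsilon(2N-5)}{4(1+\epsilon(N-2))}.$$
\end{corollary}

\begin{theorem}[{\bf Cost}]
\label{thm:cost}
In the discrete model with any $m\geq2$, from every initial state,
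$$\lim_{n\to\infty}\frac{M_n}{n}=c:=P_\pi(I_1\neq I_0)
=\epsilon\,E_\pi(A_0),\quad\mbox{a.s.}$$
In particular, $c=\frac{\epsilon(1-\epsilon)}{2(1+\epsilon(N-2))}$ when $m=2$.
\end{theorem}

\subsection{The continuous circle}

\begin{theorem}[{\bf Speed}]
\label{thm:Cspeed}
In the continuous model with $m=2$, from every initial state,
$$\lim_{T\to\infty}\frac1T\int_0^T vA_t\,dt
=s:=vE_\pi(A_0)=\frac{v^2}{2v+rN},\quad\mbox{a.s.}$$
\end{theorem}

\noindent
The limiting law of $A_t$ follows as before.

\begin{corollary}[{\bf Direction}]
In the continuous model with $m=2$, for every $\phi\in\Sigma$,
$$\lim_{t\to\infty}P_\phi(A_t=+1)=P_\pi(A_0=+1)=\frac{3v+rN}{2(2v+rN)}.$$
\end{corollary}

\begin{theorem}[{\bf Cost}]
\label{thm:Ccost}
In the continuous model with any $m\geq2$, from every initial state,
$$\lim_{t\to\infty}\frac{M_t}{t}=c:=E_\pi(M_1)=r\,E_\pi(A_0),
\quad\mbox{a.s.}$$
In particular, $c=\frac{rv}{2v+rN}$ when $m=2$.
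\end{theorem}

\section{Proofs}
\label{s:proofs}

The almost sure limits in the four theorems exist, and equal the stated
expectations under $\pi$, by Proposition~\ref{prop:ergodic}$(ii)$ with
$\xi_n=A_n$, $\int_n^{n+1}A_t\,dt$, or $M_{n+1}-M_n$. The last of these is
integrable because some walker must reverse between any two jumps, and
non-integer times cause no trouble because $A_t$ is bounded and $M_t$ is
monotone. It remains to compute the expectations.

When $m=2$, let $J_t=3-I_t$ be the walker without the message, and put
$$U_t:=\frac{D_t(I_t)-D_t(J_t)}{2}=A_t-\frac{D_t(1)+D_t(2)}{2}
\in\{-1,0,1\}.$$
Under $\pi$ the two directions are independent and uniform, so in both models
\begin{equation}
E_\pi(U_0)=E_\pi(A_0)\qquad\mbox{and}\qquad E_\pi(U_0^2)=\tfrac12.
\label{eq:moments}
\end{equation}

\subsection{The discrete circle}

\noindent
{\sc Proof of Theorem~\ref{thm:speed}. }
As $N$ is odd, there is a unique $K_t\in\{0,1,\ldots,N-1\}$ with
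$2K_t\equiv X_t(I_t)-X_t(J_t)\pmod N$. Let
$$F_t:=K_t(\alpha-\epsilon K_t-U_t),\qquad\alpha:=1+\epsilon(N-2).$$
Condition on $\Phi_0$, and write $k=K_0$, $u=U_0$. The rule excludes
$(k,u)=(0,-1)$, so $0\leq k+u\leq N$. We claim that
\begin{equation}
E(F_1\,|\,\Phi_0)=(k+u)\big[\alpha-\epsilon(k+u)-(1-2\epsilon)u\big].
\label{eq:step}
\end{equation}
If $0<k+u<N$, the walkers land on different sites and the message stays where
it is. Then $K_1=k+u$ and $E(U_1|\Phi_0)=(1-2\epsilon)u$, which
gives~\eqref{eq:step}. Otherwise they land on the same site, and $F_1=0$
whoever ends up with the message. The right-hand side is zero as well: either
$k+u=0$, or $k+u=N$, in which case $u=1$ and the bracket vanishes by the
choice of $\alpha$.

Subtracting $F_0=k(\alpha-\epsilon k-u)$ from~\eqref{eq:step}, all terms
containing $k$ cancel, and
$$E(F_1-F_0\,|\,\Phi_0)=\alpha U_0-(1-\epsilon)U_0^2.$$
The left-hand side has mean zero under $\pi$. By~\eqref{eq:moments}, this
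says that $\alpha s=(1-\epsilon)/2$.
\qed

\medskip

The function $F$ is easy to find. Among the functions $K(a-bK-U)$, all of
which vanish when the walkers are together, cancellation of the term $ku$
requires $b=\epsilon$, and the case $k+u=N$ then requires $a=\alpha$.

\medskip

\noindent
{\sc Proof of Theorem~\ref{thm:cost}. }
A jump replaces the direction $-1$ by $+1$, so
$$A_1=D_1(I_0)+2\,\IND_{\{I_1\neq I_0\}}.$$
Taking expectations under $\pi$ gives
$E_\pi(A_0)=(1-2\epsilon)E_\pi(A_0)+2c$, that is, $c=\epsilon E_\pi(A_0)$.
\qed

\subsection{The continuous circle}

We use the compensation formula for Poisson processes
\cite[Chapter~II]{bremaud}: if $H$ is a bounded predictable process and $R_j$
is the set of reversal times of walker $j$ in $(0,1]$, then
\begin{equation}
E\sum_{t\in R_j}H_t=r\,E\int_0^1H_t\,dt.
\label{eq:comp}
\end{equation}
Call $t$ a \emph{collision time} if two walkers arrive at the same point at
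time $t$ from opposite sides. Almost surely, a bounded interval contains
finitely many reversals and collision times. Since the waiting times between
reversals are exponential, almost surely no reversal coincides with another
one or with a collision time.

\medskip

\noindent
{\sc Proof of Theorem~\ref{thm:Cspeed}. }
Let $\tau=N/(2v)$, define $K_t\in[0,\tau)$ by
$2vK_t\equiv X_t(I_t)-X_t(J_t)\pmod N$, and let
$$F_t:=K_t(\alpha-rK_t-U_t),\qquad\alpha:=1+r\tau.$$
The path of $F$ behaves as follows.
\begin{itemize}
\item Between reversals and collisions, $U_t$ is constant and $dK_t/dt=U_t$,
so $dF_t/dt=U_t(\alpha-2rK_t-U_t)$.
\item At a collision time, $K_t=0$, and $(K_{t-},U_{t-})$ is either $(0,-1)$
or $(\tau,+1)$. Hence $F_{t-}=F_t=0$, and $F$ does not jump.
\item When the carrier reverses, $F$ changes by $K_{t-}D_{t-}(I_{t-})$; when
the other walker reverses, it changes by $-K_{t-}D_{t-}(J_{t-})$. This remains
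true if the reversal makes the message jump, since then $K_{t-}=K_t=0$. The
two expressions add up to $2K_{t-}U_{t-}$.
\end{itemize}
Summing these contributions over $(0,1]$ and applying~\eqref{eq:comp} to each
walker,
$$0=E_\pi(F_1-F_0)
=E_\pi\int_0^1\big[U_t(\alpha-2rK_t-U_t)+2rK_tU_t\big]\,dt
=\alpha E_\pi(U_0)-E_\pi(U_0^2).$$
By~\eqref{eq:moments}, $E_\pi(A_0)=1/(2\alpha)=v/(2v+rN)$.
\qed

\medskip

\noindent
{\sc Proof of Theorem~\ref{thm:Ccost}. }
The direction $A_t$ changes by $-2A_{t-}$ when the carrier reverses and by
$+2$ when the message jumps, the two changes being added if they occur
together. Therefore,
$$A_1-A_0=2M_1-2\sum_{j=1}^m\sum_{t\in R_j}A_{t-}\IND_{\{I_{t-}=j\}}.$$
Taking expectations under $\pi$ and using~\eqref{eq:comp} gives
$0=2c-2rE_\pi(A_0)$.
\qed

\appendix

\section{Appendix: Proof of Proposition~\ref{prop:ergodic}}

We first find a time $t_0$, a constant $\delta>0$ and a probability measure
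$\nu$ such that
\begin{equation}
P_\phi(\Phi_{t_0}\in\cdot\,)\geq\delta\nu(\cdot)
\qquad\mbox{for all }\phi\in\Sigma.
\label{eq:doeblin}
\end{equation}
Write $d^*=(+1,-1,\ldots,-1)$.

In the discrete model take $t_0=N$. Any prescribed values of
$D_1,\ldots,D_N$ occur with probability at least
$\delta:=\min\{\epsilon,1-\epsilon\}^{mN}$. As $N$ is odd, the sum
$D_1(j)+\cdots+D_{N-1}(j)$ can equal any residue modulo $N$. We may thus
prescribe that all walkers are at site $0$ at time $N$, with $D_N=d^*$. The
rule then forces $I_N=1$, so \eqref{eq:doeblin} holds with $\nu$ a point mass.

In the continuous model take $t_0=3\tau$, where $\tau=N/(2v)$. Consider the
event that every walker reverses exactly once in $(0,\tau]$; once or not at
all in $(\tau,2\tau]$, whichever makes $D_{2\tau}=d^*$; and never in
$(2\tau,3\tau]$. Its probability is at least
$\delta:=(r\tau\min\{1,r\tau\}e^{-3r\tau})^m$. Given this event, the first
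reversal times $\sigma_1,\ldots,\sigma_m$ are uniform on $(0,\tau)$, and
independent of one another and of the later reversals. The displacement of
walker $j$ up to time $\tau$ is $vD_0(j)(2\sigma_j-\tau)$, which is uniform on
an interval of length $N$. Hence $X_\tau$ is uniform on $S^m$, and so is its
independent translate $X_{3\tau}$. During $[2\tau,3\tau]$, walker~1 is the
only one moving clockwise and it meets all the others, so $I_{3\tau}=1$. Thus
\eqref{eq:doeblin} holds with $\nu$ the law of $(X,d^*,1)$, for $X$ uniform
on $S^m$.

Doeblin's theorem \cite[Chapter~16]{meyn-tweedie} states that a Markov kernel
$Q$ with $Q(\phi,\cdot)\geq\delta\nu$ for all $\phi$ has a unique invariant
probability measure $\pi$, and that
$|Q^n(\phi,B)-\pi(B)|\leq(1-\delta)^n$ for all $n$, $\phi$ and measurable $B$.
Apply it to $Q=P^{t_0}$, where $P^t$ denotes the transition kernel over
time~$t$. For each $t$ the measure $\pi P^t$ is also $Q$-invariant, so it
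equals $\pi$. The Markov property then gives
$|P^t(\phi,B)-\pi(B)|\leq(1-\delta)^{\lfloor t/t_0\rfloor}$. The directions
are independent symmetric two-state chains, whose joint law tends to the
uniform one, so this is their law under $\pi$. This proves~$(i)$.

Part~$(ii)$ follows by a standard argument; cf.\
\cite[Chapter~17]{meyn-tweedie}. Let $\Gamma$ be a set of paths invariant
under the unit time shift, and let $g(\phi)=P_\phi(\Gamma)$. By~$(i)$,
$g(\phi)=E_\phi[g(\Phi_n)]\to P_\pi(\Gamma)$, so $g$ is constant. Then
$P_\pi(\Gamma\,|\,\Phi_t,\,t\leq n)=g(\Phi_n)=P_\pi(\Gamma)$ for all $n$, and
L\'evy's zero-one law gives $P_\pi(\Gamma)\in\{0,1\}$. So the shift is ergodic
under $P_\pi$, and by Birkhoff's theorem the invariant event
$\{\frac1n\sum_{k<n}\xi_k\to E_\pi(\xi_0)\}$ has $P_\pi$-probability one. As
its $P_\phi$-probability does not depend on $\phi$, it is one for every
$\phi$.
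\qed

\end{document}
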